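# Access-based Intuitionistic Knowledge with Arbitrarily Many Agents is $\mathbf F_{\omega^{\omega^\omega}}$-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of the logics $L5^{AC}_N$ and $L5^{AC^-}_N$ of access-based knowledge [Lewitzka 2020] when the number $N$ of agents is part of the input. In either logic, theoremhood is complete for the fast-growing class $\mathbf F_{\omega^{\omega^\omega}}$. For fixed $k\ge 1$ and $N\ge 2k+16$, it is $\mathbf F_{\omega^{\omega^k}}$-hard. In particular, for every fixed $N\ge 18$ these propositional logics are decidable, but not in multiply recursive time. The lower bounds need no common knowledge operator, and they also hold for validity in intended models. The upper bound shows that, for all $N$, every formula has a derivation or a finite countermodel. This universal statement cannot be proved in the fragment $I\Sigma_3$ of arithmetic.

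## 1 Introduction

This paper asks how difficult it is to reason about a constructive notion of knowledge. Lewitzka [15] proposed that an agent knows a proposition when the agent has access to one of its proofs. A proof of a disjunction supplies a proof of a disjunct, so this reading validates both

$$K_i\varphi\to\varphi\qquad\text{and}\qquad K_i(\varphi\vee\psi)\to(K_i\varphi\vee K_i\psi).$$

Over classical logic, a normal modality with these two laws is trivial. We show that over intuitionistic logic, sufficiently many such modalities give decidable logics of enormous complexity. We first recall the related systems and then state the results.

### 1.1 Verification and common knowledge: Artemov and Protopopescu 2016, Jäger and Marti 2016

The logic $IEL$ of Artemov and Protopopescu [1] treats knowledge as verification. Like intuitionistic propositional logic, it is PSPACE-complete [14]. Jäger and Marti [12] introduced an intuitionistic logic of common knowledge with a relational semantics. Zenger [21] proves that this logic and its reflexive, S4 and S5 variants are decidable in exponential time. None of these systems has distribution of knowledge over disjunction as an axiom.

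### 1.2 Access-based knowledge: Lewitzka 2020

The systems of [15] have a proof predicate $\square$, knowledge operators for $N$ agents, and common knowledge operators. Common knowledge is introspective in $L5^{AC}_N$ and need not be so in $L5^{AC^-}_N$. Lewitzka proves both systems complete for classes of expanded Heyting algebras. He also singles out the *intended* models, in which common knowledge behaves as an infinite conjunction. The decision problem is not treated there.

### 1.3 Beyond primitive recursion: Urquhart 1999, Haddad, Schmitz and Schnoebelen 2012

Very hard decidable problems are classified by the ordinal-indexed classes $\mathbf F_\beta$ of Schmitz [17]. Urquhart's work [20] places conjunctive relevant implication at the Ackermannian level $\mathbf F_\omega$. Reachability in lossy channel systems lies at the hyper-Ackermannian level $\mathbf F_{\omega^\omega}$ [5, 18]. So does deducibility in the full Lambek calculus with weakening [10]; see [9] for a systematic study of substructural logics. The much larger class $\mathbf F_{\omega^{\omega^\omega}}$ is known from timed-arc Petri nets and data nets [11].

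Semantically, our closest predecessors are products of modal logics with expanding domains [8] and intuitionistic temporal logic [3]. Our frames are the dynamic posets of [3], with one decreasing map for each agent. In [8], well-quasi-orders give decidability and lossy channels give non-primitive recursive lower bounds.

### 1.4 The complexity of access-based knowledge

**Theorem 1.1.** *Let $\mathcal L$ be $L5^{AC}$ or $L5^{AC^-}$.*

*(a) Deciding, given $N$ and $\varphi$, whether $\varphi$ is a theorem of $\mathcal L_N$ is $\mathbf F_{\omega^{\omega^\omega}}$-complete.*

*(b) For fixed $k\ge1$ and $N\ge 2k+16$, theoremhood in $\mathcal L_N$ is $\mathbf F_{\omega^{\omega^k}}$-hard.*

*(c) For every fixed $N$, the logic $\mathcal L_N$ has the finite model property and theoremhood belongs to $\mathbf F_{\omega^{\omega^{p-1}+1}}$. Here $p=N$ for $L5^{AC^-}$ and $p=N+2^N-1$ for $L5^{AC}$.*

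*The lower bounds hold for formulas $\square\Theta\to\square z$, where $z$ is a variable and $\Theta$ contains neither $\square$ nor common knowledge.*

For a fixed $N$, the bounds in (b) and (c) do not match. We prove no lower bound for $N<18$.

The source of the complexity is the subword order. By factivity and monotonicity, the sequences $i_1\dots i_m$ for which $K_{i_1}\cdots K_{i_m}\varphi$ holds form a language closed under deletion of letters. The upper bound repeatedly refines a finite set of tuples of such languages.

For the lower bound, we store data on the words of one length $n$. This memory is reliable as long as a certain formula stays false on these words. But intuitionistic truth may grow, so something must enforce this condition. We divide the agents into two teams, each of which inspects the other. A fault in a memory of length $n$ can be detected using only shorter memories, which allows an induction on $n$. To identify its own length, each memory carries a *stamp*, a finite set of words coding an ordinal. Long descending sequences of ordinals then give large memories.

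Using a short yardstick to certify a longer one goes back to Stockmeyer [19], and is applied to faulty channels in [4]. Hardy computations underlie the lower bounds of [5, 11]. Those proofs run the computation forwards and backwards on unreliable data. Mutual inspection lets us use an ordinary, error-free computation instead.

## 2 The logics $L5^{AC^-}_N$ and $L5^{AC}_N$ and their semantics

Let $I=\{1,\dots,N\}$. A *group* is a non-empty subset of $I$. Formulas are built from variables and $\bot$ by $\wedge,\vee,\to,\square,K_i$ and $C_G$. We write $\neg\varphi$ for $\varphi\to\bot$.

The axioms of $L5^{AC^-}_N$ are the intuitionistic tautologies, excluded middle, distribution of $\square,K_i,C_G$ over $\to$, distribution of $\square,K_i$ over $\vee$, and

$$\square\varphi\to\varphi,\quad \square\varphi\to\square\square\varphi,\quad \neg\square\varphi\to\square\neg\square\varphi,\quad K_i\varphi\to\varphi,\quad \square\varphi\to\square C_G\varphi,$$

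$$C_G\varphi\to K_i\varphi,\quad C_G\varphi\to C_GK_i\varphi,\quad C_G\varphi\to C_H\varphi\qquad(i\in G,\ H\subseteq G).$$

The rules are modus ponens and $\square$-necessitation of axioms other than excluded middle. The logic $L5^{AC}_N$ adds $C_G\varphi\to C_GC_G\varphi$ and distribution of $C_G$ over $\vee$.

**Definition 2.1.** An $L5^{AC^-}_N$*-model* is a Heyting algebra in which $\{1\}$ is a prime filter, with a designated ultrafilter $\mathit{TRUE}$ and operations satisfying (M1)–(M3). An $L5^{AC}_N$*-model* also satisfies (M4).

- (M1) $\square 1=1$, and $\square m=0$ for $m\ne1$.
- (M2) $K_i$ preserves $1,\wedge,\vee$, and $K_im\le m$.
- (M3) $C_G$ preserves $1,\wedge$. For $i\in G$ and $H\subseteq G$, the element $C_Gm$ lies below $K_im$, $C_GK_im$ and $C_Hm$.
- (M4) $C_G$ preserves $\vee$, and $C_Gm\le C_GC_Gm$.

By [15, Theorems 3.5, 4.3, 4.4], a formula is a theorem iff its value lies in $\mathit{TRUE}$ in every model under every assignment.

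Call a formula *refutable* if it takes a value other than $1$ in some model. Every nonzero element lies in an ultrafilter, and (M1)–(M4) do not mention $\mathit{TRUE}$. Hence $\varphi$ is a theorem iff $\neg\neg\varphi$ is not refutable.

We write $u\preceq v$ if the word $u$ arises from $v$ by deleting letters. The downward closure of a language $X$ under $\preceq$ is ${\downarrow}X$. The empty word is $\varepsilon$.

**Definition 2.2.** A *frame* is a poset $W$ with a least element and, for each agent $i$, a monotone map $w\mapsto wi$ such that $wi\le w$.

Words act on a frame from left to right, and $u\preceq v$ implies $wv\le wu$. The upsets of a frame form a Heyting algebra in which $\{1\}$ is prime. Putting $K_iU=\{w\mid wi\in U\}$ gives (M2). Thus we have the usual intuitionistic forcing, with $w\Vdash K_i\varphi$ iff $wi\Vdash\varphi$. Taking $C_G=\square$ and any ultrafilter turns every frame into a model of both logics.

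**Lemma 2.3.** *Let $W$ be a finite frame and $G$ a group. There is a word $\pi_G\in G^*$ such that, for every $w$, the point $w\pi_G$ is the greatest point below $w$ fixed by all agents of $G$. Moreover, $wi\pi_G=w\pi_G$ for $i\in G$.*

*Proof.* List the agents of $G$ and repeat the list $|W|$ times. The maps are decreasing, so some pass through the list changes nothing, and the resulting point is fixed by $G$. If $v\le w$ is fixed by $G$, then $v=v\pi_G\le w\pi_G$. Finally, $w\pi_G=w\pi_Gi\le wi$, whence $w\pi_G\le wi\pi_G\le w\pi_G$. ∎

**Definition 2.4.** A *diagram* over an alphabet $\Lambda$ and a set $\Sigma$ is a map $P\colon\Lambda^*\to2^\Sigma$ such that $u\preceq v$ implies $P(v)\subseteq P(u)$. Its *facts* are the pairs $(u,\xi)$ with $\xi\in P(u)$. Diagrams are ordered pointwise, and $Pu$ denotes the diagram $v\mapsto P(uv)$.

The map $P\mapsto Pa$ is monotone, and $Pa\le P$.

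## 3 Fast-growing complexity

All ordinals are below $\varepsilon_0$. The norm $\|\alpha\|$ is the largest coefficient in the hereditary Cantor normal form of $\alpha$. Fundamental sequences are given by $(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta(x+1)$ and $(\gamma+\omega^\lambda)(x)=\gamma+\omega^{\lambda(x)}$ for limit $\lambda$.

Put $\mathrm{pd}_x(\alpha+1)=\alpha$ and $\mathrm{pd}_x(\lambda)=\mathrm{pd}_x(\lambda(x))$. For a strictly increasing $f$ with $f(x)>x$, the Hardy functions are

$$f^0(x)=x,\qquad f^\alpha(x)=f^{\mathrm{pd}_x(\alpha)}(f(x))\quad(\alpha>0).$$

The function $F_\beta$ is $f^{\omega^\beta}$ for $f(x)=x+1$. It is increasing, and $F_\lambda(x)=F_{\lambda(x)}(x)$.

Let $\beta\ge\omega$. The class $\mathscr F_{<\beta}$ consists of the functions computable in time bounded by a finite iterate of some $F_\gamma$ with $\gamma<\beta$. The multiply recursive functions form $\mathscr F_{<\omega^\omega}$. The class $\mathbf F_\beta$ consists of the problems decidable in time $F_\beta(h(n))$ for some $h\in\mathscr F_{<\beta}$. Hardness for $\mathbf F_\beta$ refers, as usual, to many-one reductions in $\mathscr F_{<\beta}$.

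We use four published facts.

- (F1) If $\alpha>0$ and $\|\alpha\|\le x$, then $\mathrm{pd}_x(\alpha)$ is the greatest ordinal below $\alpha$ of norm at most $x$ [16, Lemma 3.1].
- (F2) If $\|\alpha\|\le x$ and $\alpha>\alpha_0>\dots>\alpha_{\ell-1}$ with $\|\alpha_t\|\le f^t(x)$, then $f^\ell(x)\le f^\alpha(x)$ [16, Theorem 3.3 and equation (14)].
- (F3) For primitive recursive $f$, replacing $F_\beta$ by $f^{\omega^\beta}$ does not change the class $\mathbf F_\beta$ [17, Corollary 4.3].
- (F4) For limit $\beta$, no $\mathbf F_\beta$-hard problem is decidable within a time bound from $\mathscr F_{<\beta}$ [17, Section 5].

## 4 Finite models and upper bounds

Fix a formula $\chi$, and let $\Sigma$ be its set of subformulas. For $L5^{AC^-}_N$, let $\Lambda=I$. For $L5^{AC}_N$, add each group $G$ to $\Lambda$ as a new letter and read $K_G$ as $C_G$. In both cases $|\Lambda|$ is the number $p$ of Theorem 1.1.

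Fix also $R\subseteq\Sigma$, a guess at the subformulas with value $1$. Let $\bar R$ be the constant diagram with value $R$. For $T\subseteq\Sigma$, write $T\lhd_GQ$ if $\psi\in Q(v)$ whenever $C_H\psi\in T$, $H\supseteq G$ and $v\in H^*$.

**Definition 4.1.** A diagram $P$ is *coherent over* a set $\mathcal Q$ of diagrams if the following hold for all words $u,v$ and all formulas of $\Sigma$ of the displayed forms.

- (D1) $P(u)$ contains $R$, omits $\bot$, obeys the truth tables of $\wedge$ and $\vee$, and is closed under modus ponens. Also, $\square\varphi\in P(u)$ iff $\varphi\in R$.
- (D2) $K_a\varphi\in P(u)$ iff $\varphi\in P(ua)$, for $a\in\Lambda$.
- (D3) If $(\varphi\to\psi)\notin P(u)$, then some $Q\in\mathcal Q$ satisfies $Pu\le Q$, $\varphi\in Q(\varepsilon)$ and $\psi\notin Q(\varepsilon)$.

For $L5^{AC}_N$ we also require:

- (D4) $P(uGv)\subseteq P(utv)$ whenever $t$ is a member of $G$, a group contained in $G$, or the word $GG$.

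For $L5^{AC^-}_N$ we require instead:

- (D5) If $C_G\varphi\in P(u)$ and $v\in G^*$, then $\varphi\in P(uv)$.
- (D6) If $C_G\varphi\notin P(u)$, then some $Q\in\mathcal Q$ satisfies $P(u)\lhd_GQ$ and $\varphi\notin Q(\varepsilon)$.

Consider any model and assignment $\gamma$ for which $R=\{\varphi\in\Sigma\mid\gamma(\varphi)=1\}$. For a prime filter $w$ and $a\in\Lambda$, the set $wa=\{m\mid K_am\in w\}$ is a prime filter contained in $w$, and it depends monotonically on $w$. Hence

$$P_w(u)=\{\varphi\in\Sigma\mid\gamma(\varphi)\in wu\}$$

defines a diagram. We call all diagrams obtained in this way *real*. Note that $P_{\{1\}}=\bar R$.

A set $\mathcal Q$ is a *cover* if for every real $P$ there is $Q\in\mathcal Q$ with $P\le Q$ and $P(\varepsilon)=Q(\varepsilon)$.

**Lemma 4.2.** *Every real diagram is coherent over every cover.*

*Proof.* Conditions (D1), (D2), (D4) and (D5) follow directly from Definition 2.1.

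For (D3), if $\gamma(\varphi\to\psi)\notin wu$, choose a prime filter $w'\supseteq wu$ containing $\gamma(\varphi)$ and omitting $\gamma(\psi)$. Take a diagram covering $P_{w'}$.

For (D6), extend the filter $\{m\mid C_Gm\in wu\}$ to a prime filter $w'$ omitting $\gamma(\varphi)$. By (M3), we have $C_Hm\le C_GK_{i_1}\cdots K_{i_r}m$ whenever $H\supseteq G$ and $i_1,\dots,i_r\in H$. So $P_w(u)\lhd_GP_{w'}$, and again we take a diagram covering $P_{w'}$. ∎

A finite list of *forbidden pairs* $(v,\xi)$ presents the diagram

$$Q(u)=\{\xi\in\Sigma\mid\text{no forbidden }(v,\xi)\text{ has }v\preceq u\}.$$

Then $P\le Q$ iff no forbidden pair is a fact of $P$. Consider the finite automaton that records, for each forbidden word, its longest prefix embedded in the input so far. It has at most exponentially many states, and its state after reading $u$ determines $Qu$.

**Lemma 4.3.** *Let $\mathcal Q$ be a finite set of finitely presented diagrams. Suppose that $\bar R$ and all members of $\mathcal Q$ are coherent over $\mathcal Q$. Then there is a model on the upsets of a finite frame, with an assignment under which exactly the members of $R$ have value $1$ among the formulas of $\Sigma$.*

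*Proof.* Let $W$ consist of $\bar R$ and all $Qu$ with $Q\in\mathcal Q$ and $u\in\Lambda^*$. This is a finite frame with least element $\bar R$, and all its points are coherent over $\mathcal Q$.

For $L5^{AC}_N$, put $C_GU=\{P\mid PG\in U\}$. This operation preserves $1,\wedge,\vee$. Condition (D4) gives $C_GU\subseteq K_iU$, $C_GU\subseteq C_HU$ and $C_GU\subseteq C_GC_GU\subseteq C_GK_iU$, for $i\in G$ and $H\subseteq G$.

For $L5^{AC^-}_N$, put

$$C_GU=\{P\mid\text{every }P'\in W\text{ with }P(\varepsilon)\lhd_GP'\text{ lies in }U\}.$$

This is an upset, and the operation preserves $1,\wedge$. By (D5), $P(\varepsilon)\lhd_GP$. Further, $T\lhd_GP'$ implies $T\lhd_GP'i$ for $i\in G$, and $\lhd_H$ is contained in $\lhd_G$ for $H\subseteq G$. These three facts give (M3).

Let $P$ force a variable iff it belongs to $P(\varepsilon)$. By induction, $P\Vdash\varphi$ iff $\varphi\in P(\varepsilon)$, for all $\varphi\in\Sigma$. Indeed, (D3) and (D6) supply the witnesses for false implications and false common knowledge formulas. For $\square$, use that $\bar R$ is least. The remaining cases follow from (D1), (D2) and the definition of $\lhd_G$. Applying this equivalence at $\bar R$ proves the lemma. ∎

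**Lemma 4.4.** *Let $\mathcal Q$ be a finite cover of finitely presented diagrams. Coherence over $\mathcal Q$ of a finitely presented $Q$ is decidable in elementary time. If it fails, one can compute in elementary time a finite set $\Delta$ of facts of $Q$ such that no real $P\le Q$ has all the facts in $\Delta$.*

*Proof.* By the automaton description, it suffices to inspect words $u,v$ whose lengths are at most the square of the number of states. The relations $Qu\le Q'$ and $T\lhd_GQ'$ can be checked on the forbidden pairs of $Q'$.

A violation of a condition other than (D3) depends only on the values of $Q$ at one or two words. Let $\Delta$ consist of all facts of $Q$ at those words. A diagram $P\le Q$ having these facts agrees with $Q$ there, so it violates the same condition.

Suppose (D3) is violated at $u$. Let $\Delta$ consist of the facts $(uv,\xi)$ of $Q$ such that $(v,\xi)$ is forbidden in some member of $\mathcal Q$. If $P\le Q$ has these facts, then $Pu\le Q'$ implies $Qu\le Q'$ for all $Q'\in\mathcal Q$. So $P$ also violates (D3).

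In both cases, Lemma 4.2 shows that $P$ is not real. ∎

**Theorem 4.5.** *Every refutable formula is refuted in a model on the upsets of a finite frame. The upper bounds of Theorem 1.1 hold.*

*Proof.* For each $R$ omitting $\chi$, start with the cover consisting of all constant diagrams. As long as some member $Q$ of a cover is incoherent over it, compute $\Delta$ as in Lemma 4.4. Replace $Q$ by one diagram for each member of $\Delta$, obtained by forbidding that member as well.

A real diagram covered by $Q$ lies below one of the new diagrams, with the same value at $\varepsilon$. So we still have a cover. If the process stops, Lemmas 4.2 and 4.3 show that $\chi$ is refutable iff some $\bar R$ is coherent over its final cover. In that case we obtain a finite frame.

To bound the process, we use the standard decomposition of the words avoiding a given subword (cf. [6, 18]). A *product* is a concatenation of single letters and languages $\Gamma^*$ with $\Gamma\subseteq\Lambda$. Its *weight* is the natural sum of the ordinals $\omega^{|\Gamma|-1}$ over its factors $\Gamma^*$ with $\Gamma\ne\varnothing$. With each $Q$ and each $\xi\in\Sigma$, we store a list of products whose union contains $\{u\mid\xi\in Q(u)\}$. Initially the list is just $\Lambda^*$.

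When a fact $(v,\xi)$ becomes forbidden, choose a listed product $J_1\cdots J_r$ containing $v$, and factor $v=v^{(1)}\cdots v^{(r)}$ accordingly. If a word of this product avoids $v$ as a subword, then for some $t$ its $t$-th factor avoids $v^{(t)}$. Necessarily $J_t$ has the form $\Gamma^*$. Writing $v^{(t)}=b_1\cdots b_l$, that factor belongs to

$$(\Gamma\setminus\{b_1\})^*\,b_1\cdots(\Gamma\setminus\{b_{m-1}\})^*\,b_{m-1}\,(\Gamma\setminus\{b_m\})^*$$

for some $1\le m\le l$. So the chosen product can be replaced by at most $|v|$ products of smaller weight.

Let $\rho(Q)$ be the natural sum of $\omega^{\mathrm{weight}(J)}$ over all products $J$ stored with $Q$. Then

$$\rho(Q)\le\omega^{\omega^{p-1}}\cdot|\Sigma|<\beta:=\omega^{\omega^{p-1}+1}.$$

Each diagram replacing $Q$ has smaller $\rho$. Define the *rank* as the natural sum of $\omega^{\rho(Q)}$ over all members of all covers. The rank is below $\omega^\beta$ and decreases in every round. Hence the process stops.

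Each round takes time elementary in the size of the stored data, and that size bounds the norm of the rank. So after $t$ rounds, both the time spent and the norm are at most $f^t(x)$. Here $f$ is a fixed elementary function, and $x\ge\|\omega^\beta\|$ is elementary in $N+|\chi|$. By (F2), the total time, including the final test, is at most $f^{\omega^\beta}(x)$. For fixed $N$, (F3) gives membership in $\mathbf F_\beta$. If $N$ varies, the same argument applies with $\beta=\omega^{\omega^\omega}$. Theoremhood of $\varphi$ is decided by taking $\chi=\neg\neg\varphi$. ∎

## 5 Machines with stamps

Let $B$ be a finite alphabet containing $0,1,\#$. A *memory of length* $n\ge1$ is a triple $\mu=(u,X,X')$ with $u\in B^n$ and $X,X'\subseteq B^n$. Its components are the *queue*, the *stamp* and the *draft*. There are three kinds of instructions:

$$\begin{aligned}
\mathrm{rot}(c)&\colon\ (au',X,X')\mapsto(u'c,X,X') &&(a,c\in B),\\
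\mathrm{print}&\colon\ (u,X,X')\mapsto(u,X,X'\cup\{u\}),\\
\mathrm{grow}&\colon\ (u,X,X')\mapsto(u0,X'0,\varnothing).
\end{aligned}$$

**Definition 5.1.** A *stamp machine* has a deterministic finite control and an initial memory $\mu_0$ with empty draft. Its state and the first letter of its queue determine the next instruction and state, until it accepts or rejects. *Phase $n$* is the part of its run in which the memory has length $n$, and $X_n$ is the stamp in that phase. The machine is *proper* if:

1. its run halts, after phases $n_0,\dots,n_1$;
2. at the start of each phase and at each print, the queue begins with $\#$ and contains no other $\#$;
3. $X_m\not\subseteq{\downarrow}X_n$ whenever $n_0\le m<n\le n_1$.

We obtain condition 3 from a descending sequence of ordinals. The coding of ordinals by words follows the analysis of the subword order in [6]. Related codings by finite sets of vectors are used in [2].

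**Lemma 5.2.** *One can effectively assign to each $\alpha<\omega^{\omega^{\omega^k}}$ a finite set $\mathrm{Code}_k(\alpha)$ of words over $\{a_0,\dots,a_k,d\}$ such that $\mathrm{Code}_k(\alpha)\subseteq{\downarrow}\mathrm{Code}_k(\alpha')$ implies $\alpha\le\alpha'$.*

*Proof.* We first define words $c_k(\beta)$ for $\beta<\omega^{\omega^k}$. Put $c_0(m)=a_0^m$. For $\beta<\omega^{\omega^{k+1}}$, write $\beta=\Omega^r\beta_r+\dots+\beta_0$ in base $\Omega=\omega^{\omega^k}$, with $r$ least. Put

$$c_{k+1}(\beta)=c_k(\beta_r)\,a_{k+1}\cdots a_{k+1}\,c_k(\beta_0).$$

By induction on $k$, $c_k(\beta)\preceq c_k(\beta')$ implies $\beta\le\beta'$. In the inductive step, either $\beta'$ has more digits than $\beta$, or the separators match and the codes of the digits embed one by one.

For $\alpha=\omega^{\beta_1}+\dots+\omega^{\beta_m}$ with $\beta_1\ge\dots\ge\beta_m$, put

$$\mathrm{Code}_k(\alpha)=\{d^{\,i}c_k(\beta_i)\mid1\le i\le m\}.$$

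If the stated inclusion holds, then for each $i\le m$ there is $j\ge i$ with $\beta_i\le\beta'_j\le\beta'_i$. Hence $\alpha\le\alpha'$. ∎

**Lemma 5.3.** *For every deterministic Turing machine $M$ there is a constant $x_M$ with the following property. Given $k\ge1$, an input $\sigma$ and $x\ge\max(k,|\sigma|,x_M)$, one can construct, in time elementary in $x$, a proper stamp machine with $|B|=k+5$ that accepts iff $M$ accepts $\sigma$ within $F_{\omega^{\omega^k}}(x)$ steps.*

*Proof.* Put $\alpha_x=\omega^{\omega^{\omega^k}}$ and $\alpha_{t+1}=\mathrm{pd}_t(\alpha_t)$. By the definition of the Hardy functions, this sequence reaches $0$ at $t^*=F_{\omega^{\omega^k}}(x)$.

By (F1), $\|\alpha_t\|\le t$. The ordinals below $\omega^{\omega^{\omega^\omega}}$ of norm at most $t$ can be listed in time elementary in $t$. So there is a constant $c\ge1$ such that, for $x<t\le t^*$, the set $\mathrm{Code}_k(\omega^\omega\cdot\alpha_t)$ is computable from $k,x,t$ in time $\exp_c(t)$. Here $\exp_c$ is the $c$-fold iterate of $y\mapsto2^y$. The code is defined because $k\ge1$.

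We now slow the sequence down. Let $\tau(t)=\exp_c(2^t)$. If $j=\sum_ib_i2^i$ in binary, let $\delta(j)=\sum_i\omega^ib_i$, summed in decreasing order of $i$. This is a strictly increasing map into $\omega^\omega$. Put $n_0=\tau(x+1)$ and $n_1=\tau(t^*)$. For $n_0\le n\le n_1$, define

$$\eta_n=\omega^\omega\cdot\alpha_t+\delta(\tau(t+1)-n),\qquad\text{where }\tau(t)\le n<\tau(t+1).$$

The $\eta_n$ decrease strictly. The set $\mathrm{Code}_k(\eta_n)$ consists of $\mathrm{Code}_k(\omega^\omega\cdot\alpha_t)$ and one word in $d^*a_0^*$ for each nonzero binary digit of $\tau(t+1)-n$. Hence, for $n<n_1$, the set $\mathrm{Code}_k(\eta_{n+1})$ is computable from the binary numeral of $n$ in space polynomial in $\exp_c(t+2)$. Since $n\ge\exp_c(2^t)$, this takes at most $\sqrt n$ bits once $x_M$ is large enough.

Let $B=\{a_0,\dots,a_k,d,0,1,\#\}$. By rotating its queue, a stamp machine can use it in the usual way as a Turing tape with end marker $\#$. Our machine does its scratch work over $\{0,1\}$, where it keeps the binary numeral of $n$. The parameters $k,x,\sigma,n_0$ are built into its control.

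In phase $n<n_1$, it computes $\mathrm{Code}_k(\eta_{n+1})$. For each word $v$ of this set in turn, it brings the queue into a form in $\#v\{0,1\}^*$, keeping its scratch work in the binary part, and prints. Then it grows. In phase $n_1$, recognized by $\alpha_t=0$, it simulates $M$ for $t^*$ steps. For large $x_M$, all of this fits into the queue.

The initial queue is $\#0^{n_0-1}$. The initial stamp consists of the words $\#v$ with $v\in\mathrm{Code}_k(\eta_{n_0})$, padded with zeros. Thus the machine can be written down in elementary time.

Deleting $0,1,\#$ preserves $\preceq$ and maps $X_n$ onto $\mathrm{Code}_k(\eta_n)$. So $X_m\subseteq{\downarrow}X_n$ implies $\eta_m\le\eta_n$, that is, $m\ge n$. The machine is proper. ∎

## 6 Lower bounds

Fix a proper stamp machine $\mathcal T$. Let $A=B\cup\{*\}$, where $*$ is a new letter. For $u\in B^*$, let $[u]$ be the set of words obtained by replacing any number of letters of $u$, possibly none, with $*$. Put $[X]=\bigcup_{u\in X}[u]$. We write $v_1$ for the first letter of a non-empty word $v$.

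### 6.1 The inspector

A *record* is a pair $\nu=(S,L)$ of downward closed languages over $A$. Records are ordered by componentwise inclusion. For $n_0\le n\le n_1$, a record is *$n$-faulty* if $X_n\subseteq S$ and $L\cap A^n\ne\varnothing$.

The *inspector* is an alternating machine with configurations $(q,\mu,\nu)$, where the memory $\mu$ may be void. It has finitely many states, of the following kinds.

- An *existential* or *universal* state changes only the state. Without successors, the former rejects and the latter accepts.
- A *read* state for $a\in A$ replaces $(S,L)$ by $(a^{-1}S,a^{-1}L)$, where $a^{-1}S=\{v\mid av\in S\}$.
- A *test* of $S$, or of $L$, halts and accepts iff that language contains $\varepsilon$.
- A *load* state sets the memory to $\mu_0$.
- A *memory* state specifies an instruction $\iota_a$ and a successor $q_a$ for each possible first letter $a\in B$ of the queue.

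Acceptance means the existence of a finite accepting computation tree. The inspector starts in state $q_0$ with void memory and chooses existentially between two options. The first is to check, by its finite control alone, that the record is $n_0$-faulty. The second is to load $\mu_0$, run $\mathcal T$ and adopt its verdict.

At the start of any phase $n$ of this run, it may instead choose to *audit*. It then splits universally into two branches.

1. The first branch goes once around the queue, using the marker $\#$, and reads one guessed letter for each cell. It reads one more guessed letter and tests $L$.
2. The second branch runs phase $n$. It accepts when $\mathcal T$ is about to grow and rejects if $\mathcal T$ halts. At each print it starts a further universal branch, which goes once around the queue reading its letters, then reads $0$, and tests $S$.

An audit in phase $n$ never executes grow. It succeeds iff $n<n_1$ and the record is $(n+1)$-faulty. This gives the following properties.

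**Lemma 6.1.**

*(a) Acceptance is monotone in the record. The set of reachable pairs $(q,\mu)$ does not depend on the record. A reachable memory of length $n$ has stamp $X_n$, and no memory state is reached with void memory.*

*(b) If $\mathcal T$ accepts, the inspector accepts every record. If $\mathcal T$ rejects, it accepts only faulty records.*

*(c) Every $n$-faulty record is accepted by a computation whose memories all have length less than $n$.*

### 6.2 The formula

The agents form two *teams*, numbered $0$ and $1$. Each team is a copy of $D=A\cup\{e_0,e_1\}$, so there are $2|B|+6$ agents. Each team has two memory *banks*, and agent $e_i$ will erase bank $i$.

We first describe the *data variables* and *data clauses* of one team. The other team has a disjoint copy. Here $i\in\{0,1\}$, $j=1-i$, and $b,b'$ range over $A$.

Bank $i$ has *colours* $r_{i,b}$ and *registers* $\mathsf{qu}_i,\mathsf{st}_i,\mathsf{dr}_i$. Each register $\mathsf v_i$ has a partner $\bar{\mathsf v}_i$. Put

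$$Y_i=\bigvee_br_{i,b},\qquad Z_i=\bigvee_{b\ne b'}(r_{i,b}\wedge r_{i,b'}),\qquad E_c\varphi=K_c\varphi\wedge K_*\varphi.$$

The clauses of bank $i$ are

$$Z_i\to K_bY_i,\qquad Y_i\to K_{e_j}Y_i,\tag{1}$$

$$Y_i\to\mathsf v_i\vee\bar{\mathsf v}_i,\qquad\mathsf v_i\wedge\bar{\mathsf v}_i\to Z_i.\tag{2}$$

To load $\mu_0=(u_0,X_{n_0},\varnothing)$, we use variables $h_v$ for $v\in A^{\le n_0}$, with clauses

$$\begin{aligned}
&h_v\to K_bh_{vb}\quad(|v|<n_0), &&h_v\to r_{0,v_1}\quad(|v|=n_0),\\
&h_v\to\mathsf{qu}_0\quad(v\in[u_0]), &&h_v\to\mathsf{st}_0\quad(v\in[X_{n_0}]).
\end{aligned}\tag{3}$$

Finally, there are variables $y,y'$ and a *guard* $g=g_{i,a,\iota}$ for each bank $i$, letter $a\in B$ and instruction $\iota$. Each guard has the clauses

$$g\to K_bg,\qquad g\wedge\mathsf{qu}_i\to(y\wedge r_{i,a})\vee(y'\wedge r_{i,*}).\tag{4}$$

It also has the clause $g\wedge\varphi\to\psi$ for each entry $\varphi\Rightarrow\psi$ in the row of $\iota$ below. The sign $\Leftrightarrow$ stands for two entries.

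| $\iota$ | colours | registers |
|---|---|---|
| $\mathrm{rot}(c)$ | $r_{i,b}\Leftrightarrow r_{j,b}$ | $y\wedge y'\Rightarrow E_c\mathsf{qu}_j,\quad\mathsf{st}_i\Rightarrow\mathsf{st}_j,\quad\mathsf{dr}_i\Rightarrow\mathsf{dr}_j$ |
| print | $r_{i,b}\Leftrightarrow r_{j,b}$ | $\mathsf{qu}_i\Rightarrow\mathsf{qu}_j\wedge\mathsf{dr}_j,\quad\mathsf{st}_i\Rightarrow\mathsf{st}_j,\quad\mathsf{dr}_i\Rightarrow\mathsf{dr}_j$ |
| grow | $r_{i,b}\Leftrightarrow K_{b'}r_{j,b}$ | $\mathsf{qu}_i\Rightarrow E_0\mathsf{qu}_j,\quad\mathsf{dr}_i\Rightarrow E_0\mathsf{st}_j$ |

This completes the data clauses. The *transparency clauses* are $\xi\to K_a\xi$, for every data variable $\xi$ of one team and every agent $a$ of the other.

Next we introduce *control variables* $z^s_{q,i,l}$, for $s,i,l\in\{0,1\}$ and inspector states $q$. Informally, this variable says that the inspector accepts from state $q$, with its memory in bank $i$ of team $s$ and its record taken from bank $l$ of team $1-s$. Put

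$$\mathsf{rep}^s_i=z^{1-s}_{q_0,0,i},$$

read as "bank $i$ of team $s$ is reported".

For each control variable there is a *control clause* $\varphi\to z^s_{q,i,l}$, with $\varphi$ given in the next table. Here $q'$ denotes a successor of $q$. Agents and data variables belong to team $s$ unless they are marked $1-s$.

| kind of $q$ | $\varphi$ |
|---|---|
| existential | $\bigvee_{q'}z^s_{q',i,l}$ |
| universal | $\bigwedge_{q'}z^s_{q',i,l}$ |
| read $a$ | $K_{a^{1-s}}\,z^s_{q',i,l}$ |
| test of $S$ | $\mathsf{st}^{1-s}_l$ |
| test of $L$ | $Z^{1-s}_l$ |
| load | $K_{e_0}K_{e_1}(h_\varepsilon\to z^s_{q',0,l})$ |
| memory | $\bigwedge_{a\in B}\bigl(g_{i,a,\iota_a}\to(\mathsf{rep}^s_i\vee K_{e_i}z^s_{q_a,1-i,l})\bigr)$ |

Let $\Theta$ be the conjunction of all data, transparency and control clauses. Put

$$\Phi_{\mathcal T}=\square\Theta\to\square\,\mathsf{rep}^0_0.$$

### 6.3 One step of a computation

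Consider diagrams $P$ over $D$ and the data variables of one team. A variable is true at a word $v$ if it lies in $P(v)$, and $K_a\varphi$ is true at $v$ if $\varphi$ is true at $va$. We call $P$ a *picture* if all data clauses, read classically, are true at every word. If $P$ is a picture, so is $Pa$.

Let $\mu=(u,X,X')$ have length $n$. Bank $i$ *holds* $\mu$ in $P$ if each $v\in A^n$ has the colour $r_{i,v_1}$, and $\mathsf{qu}_i,\mathsf{st}_i,\mathsf{dr}_i$ are true throughout $[u],[X],[X']$, respectively. Further facts are allowed.

The record $\mathrm{rec}_i(P)$ consists of the set of words of $A^*$ at which $\mathsf{st}_i$ is true and the set of those at which $Z_i$ is true.

**Lemma 6.2.** *Suppose bank $i$ holds a memory $\mu$ of length $n$ in a picture $P$, that $Z_i$ is false throughout $A^n$, and that $g_{i,a,\iota}\in P(\varepsilon)$. Then the queue of $\mu$ begins with $a$, and bank $j=1-i$ holds $\iota(\mu)$ in $Pe_i$.*

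*Proof.* By (4), the guard is true throughout $A^*$. In bank $i$, each $v\in A^n$ has exactly one colour, namely $r_{i,v_1}$. Applying (4) at the queue $u$, which contains no $*$, gives $u=au'$ for some $u'$.

Let $n'$ be the length of $\iota(\mu)$. By the colour entries of the first table,

$$\text{each }v\in A^{n'}\text{ has exactly one colour in bank }j\text{, namely }r_{j,v_1}.\tag{5}$$

For $v\in[u']$, clause (4) makes $y$ true at $av$ and $y'$ true at $*v$. So both are true at the common subword $v$. The register entries now show, for each instruction, that bank $j$ holds $\iota(\mu)$ in $P$.

It remains to insert $e=e_i$ at the front of the words. Suppose $vv'\in A^{n'}$ and $Y_j$ is true at $vev'$. Any colour of $vev'$ is also a colour of its subword $vv'$. So by (5), these two words have the same colour in bank $j$.

We show that $Y_j$ is true at every such word $vev'$, by induction on $|v'|$. For $v'=\varepsilon$, this is the second clause of (1) for bank $j$. Let $v'=v''b$. For every $c\in A$, the induction hypothesis gives $Y_j$ at $cvev''$, which therefore has the colour $r_{j,c}$. Thus the common subword $vev''$ has all colours, and $Z_j$ is true there. The first clause of (1) gives $Y_j$ at $vev''b$.

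In particular, $ev$ has the colour $r_{j,v_1}$ for every $v\in A^{n'}$. Suppose a register $\mathsf v_j$ is true at $v$ but false at $ev$. By (2), $\bar{\mathsf v}_j$ is true at $ev$, and hence at $v$. Then (2) makes $Z_j$ true at $v$, contrary to (5). ∎

We next define the *exact picture* $\mathrm{Ex}_i(\mu)$ of a memory $\mu=(u,X,X')$ of length $n$. Nothing is true at words containing $e_i$. For any other word $v$, let $v^\circ$ be the result of deleting all letters $e_{1-i}$. At $v$:

- $r_{i,b}$ is true iff $v^\circ\in A^{<n}\cup bA^{n-1}$;
- a register $\mathsf v_i$ is true iff $v^\circ\in{\downarrow}U$, where $U$ is $[u]$, $[X]$ or $[X']$, as appropriate;
- its partner $\bar{\mathsf v}_i$ is true iff $v^\circ\in A^{\le n}\setminus U$.

If $i=0$ and $\mu=\mu_0$, we also make each $h_v$ true at the subwords of $v$. All other variables are false. Call a picture $P$ *erasable* if $P(e_0e_1)=\varnothing$.

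**Lemma 6.3.**

*(a) $\mathrm{Ex}_i(\mu)$ is an erasable picture. If $\mu$ has length $n$ and stamp $X_n$, then the record of bank $i$ in it is not faulty.*

*(b) Suppose the queue of $\mu$ begins with $a$. For every instruction $\iota$ there is an erasable picture $P\ge\mathrm{Ex}_i(\mu)$, with the same record of bank $i$, such that $g_{i,a,\iota}\in P(\varepsilon)$ and $Pe_i\le\mathrm{Ex}_{1-i}(\iota(\mu))$.*

*Proof.* (a) All the languages in the definition are downward closed. At words without $e_i$, the formula $Y_i$ says $|v^\circ|\le n$, and $Z_i$ says $|v^\circ|<n$. This gives (1) and (2). The clauses (3) hold by construction, and all other clauses have false premises. Erasability is immediate.

The record is $({\downarrow}[X_n],A^{<n})$. If it were $m$-faulty, then $m<n$ and $X_m\subseteq{\downarrow}[X_n]$. The words of $X_m$ contain no $*$, so $X_m\subseteq{\downarrow}X_n$. This contradicts properness.

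(b) Let the queue be $au'$. Take the pointwise union of $\mathrm{Ex}_i(\mu)$ and $\mathrm{Ex}_{1-i}(\iota(\mu))$. In addition, make $g_{i,a,\iota}$ true on $A^*$, make $y$ true on ${\downarrow}(a[u'])$, and make $y'$ true on ${\downarrow}(*[u'])$.

The three parts use disjoint variables, so (1)–(3) still hold. Clause (4) holds because $[au']=a[u']\cup*[u']$. A word satisfying $y\wedge y'$ cannot begin with both $a$ and $*$, so it lies in ${\downarrow}[u']$. This verifies the entry for $y\wedge y'$. The other table entries follow directly from the definitions of the instructions.

At words containing $e_i$, only $\mathrm{Ex}_{1-i}(\iota(\mu))$ contributes. This gives the last assertion and erasability. ∎

### 6.4 Correctness of the reduction

**Lemma 6.4.** *If $\mathcal T$ rejects, then $\Phi_{\mathcal T}$ is a theorem of neither logic.*

*Proof.* Let $W$ be the set of pairs $(P^0,P^1)$ of erasable pictures, ordered componentwise. An agent $a$ of team $s$ replaces $P^s$ by $P^sa$ and leaves the other component unchanged. Any further agents act as the identity. The empty diagram is a picture, so $W$ has a least element and is a frame.

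A data variable of team $s$ is forced iff it lies in $P^s(\varepsilon)$. Then all data and transparency clauses hold everywhere.

Declare $z^s_{q,i,l}$ *false* at $(P^0,P^1)$ iff there is a reachable pair $(q,\mu)$ such that

- $\mu$ is void or $P^s\le\mathrm{Ex}_i(\mu)$, and
- $(q,\mu,\mathrm{rec}_l(P^{1-s}))$ is not accepted.

By Lemma 6.1(a), this condition is downward closed, so it defines a valuation. By Lemma 6.1(b), $\mathsf{rep}^s_i$ is false wherever $\mathrm{rec}_i(P^s)$ is not faulty.

Suppose $z^s_{q,i,l}$ is false at a point, with witness $\mu$. We show that the premise of its control clause is false there too. For existential, universal, read and test states, this is the definition of acceptance.

For a load state, $P^se_0e_1$ is empty, so it lies below $\mathrm{Ex}_0(\mu_0)$. Replacing the $s$-component by $\mathrm{Ex}_0(\mu_0)$ gives a point that forces $h_\varepsilon$ but not $z^s_{q',0,l}$. Hence the premise is false.

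For a memory state, let $a$ be the first letter of the queue. Replace $P^s$ by the picture that Lemma 6.3(b) provides for $\iota_a$. The new point lies above the old one and forces $g_{i,a,\iota_a}$. It does not force $\mathsf{rep}^s_i$, by Lemma 6.3(a). It does not force $K_{e_i}z^s_{q_a,1-i,l}$, as the memory $\iota_a(\mu)$ witnesses. Again the premise is false.

Thus $\Theta$ holds everywhere. The empty record is not faulty, so $\mathsf{rep}^0_0$ fails at the least point. Therefore $\Phi_{\mathcal T}$ has value $0$. ∎

**Lemma 6.5.** *If $\mathcal T$ accepts, then $\Phi_{\mathcal T}$ is a theorem of both logics.*

*Proof.* By Theorem 4.5, it suffices to consider a finite frame with a valuation forcing $\Theta$ everywhere, and to show that $\mathsf{rep}^0_0$ is forced everywhere.

For team $s$, let $\pi$ be the word of Lemma 2.3 for the *other* team. Define the *view* $V^s(w)$ by letting $V^s(w)(a_1\cdots a_m)$ be the set of data variables of team $s$ forced at

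$$w\,\pi\,a_1\,\pi\cdots a_m\,\pi.$$

This is a diagram. By transparency, applying $\pi$ to a point does not change which data variables of team $s$ it forces. The data clauses contain no nested knowledge operators, so they are true at every word of the view. Together with Lemma 2.3 and $w\pi\le w$, this gives:

- (V1) $V^s(w)$ is a picture. Its value at $\varepsilon$ consists of the data variables of team $s$ forced at $w$.
- (V2) $V^s$ is monotone, and $V^s(wb)=V^s(w)$ for agents $b$ of team $1-s$.
- (V3) $V^s(wa)\ge V^s(w)a$ for agents $a$ of team $s$.

Property (V2) ensures that a fault of one team survives while the other team computes.

Say that $w$ *represents* $(q,\mu,\nu)$ *with indices* $(s,i,l)$ if

- $(q,\mu)$ is reachable,
- $\mu$ is void or bank $i$ holds $\mu$ in $V^s(w)$, and
- $\nu\le\mathrm{rec}_l(V^{1-s}(w))$.

*Claim.* Suppose $w$ represents $(q,\mu,\nu)$ with indices $(s,i,l)$, and this configuration has an accepting computation whose memories all have length less than $n$. Then $w\Vdash z^s_{q,i,l}$.

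We use induction on $n$, and within it induction on the height of the computation, for all points and indices simultaneously. In each case we establish the premise of the control clause.

Existential and universal states are immediate. Tests follow from (V1), and read states from (V2) and (V3).

For a load state, let $w'\ge we_0e_1$ force $h_\varepsilon$. By (V1) and (3), bank $0$ holds $\mu_0$ in $V^s(w')$. By (V2), the record of the other team has not decreased. The inner induction gives $w'\Vdash z^s_{q',0,l}$.

For a memory state, let $\mu$ have length $m<n$. Take $a\in B$ and a point $w'\ge w$ forcing $g_{i,a,\iota_a}$. Bank $i$ still holds $\mu$ in $V^s(w')$. There are two cases.

*Case 1: in $V^s(w')$, the formula $Z_i$ is true at some word of $A^m$.* The stamp of $\mu$ is $X_m$, so the record $\nu'=\mathrm{rec}_i(V^s(w'))$ is $m$-faulty. By Lemma 6.1(c), the initial configuration on $\nu'$ is accepted using memories of length less than $m$. The point $w'$ represents this configuration with indices $(1-s,0,i)$. The outer induction gives $w'\Vdash\mathsf{rep}^s_i$.

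*Case 2: $Z_i$ is false throughout $A^m$.* By Lemma 6.2 and (V3), the queue begins with $a$, and bank $1-i$ holds $\iota_a(\mu)$ in $V^s(w'e_i)$. By (V2), the point $w'e_i$ represents $(q_a,\iota_a(\mu),\nu)$ with indices $(s,1-i,l)$. The inner induction gives $w'\Vdash K_{e_i}z^s_{q_a,1-i,l}$.

This proves the claim. Since $\mathcal T$ accepts, the inspector accepts the empty record. Every point represents the corresponding initial configuration with indices $(1,0,0)$. Hence every point forces $\mathsf{rep}^0_0$. ∎

*Proof of Theorem 1.1.* Theorem 4.5 gives (c) and the upper bound in (a).

For (b), let $M$ decide a problem in time $F_{\omega^{\omega^k}}(h(|\sigma|))$, with $h\in\mathscr F_{<\omega^{\omega^k}}$. Apply Lemma 5.3 with $x=\max(h(|\sigma|),k,|\sigma|,x_M)$ to obtain $\mathcal T$. By Lemmas 6.4 and 6.5, $M$ accepts $\sigma$ iff $\Phi_{\mathcal T}$ is a theorem. This formula uses $2(k+5)+6=2k+16$ agents and is computable in time elementary in $x$.

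For the lower bound in (a), let $M$ run in time $F_{\omega^{\omega^\omega}}(h(|\sigma|))$, with $h\in\mathscr F_{<\omega^{\omega^\omega}}$. Put $x'=\max(h(|\sigma|),|\sigma|,x_M)$. Then

$$F_{\omega^{\omega^\omega}}(x')=F_{\omega^{\omega^{x'+1}}}(x')\le F_{\omega^{\omega^{x'+1}}}(x'+1).$$

So the same reduction works with $k=x=x'+1$. ∎

## 7 Intended models and unprovability

By [15, Theorem 5.6], a model is intended iff the following holds for every group $G$ and every element $m$: we have $C_Gm\in\mathit{TRUE}$ exactly when $K_{i_1}\cdots K_{i_r}m\in\mathit{TRUE}$ for all $i_1\cdots i_r\in G^*$. Restricting attention to these models does not remove the lower bounds.

**Corollary 7.1.** *For each $N$, let $\mathcal L'_N$ be a set of formulas that contains the theorems of $L5^{AC^-}_N$ and is valid in all finite intended $L5^{AC}_N$-models. Then the lower bounds of Theorem 1.1 hold for the family $\mathcal L'_N$. In particular, they hold for validity in the intended models of either logic.*

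*Proof.* If $\mathcal T$ accepts, then $\Phi_{\mathcal T}\in\mathcal L'_N$ by Lemma 6.5.

If $\mathcal T$ rejects, then $\Phi_{\mathcal T}$ has value $0$ on some finite frame, by Lemma 6.4 and Theorem 4.5. The formula contains no common knowledge, so we may redefine $C_GU=\{w\mid w\pi_G\in U\}$. Lemma 2.3 gives (M3) and (M4). For $u\in G^*$ we have $w\pi_G=w\pi_Gu\le wu$. Hence $C_GU$ is the least of the sets $K_{i_1}\cdots K_{i_r}U$ with $i_1\cdots i_r\in G^*$. So the model is intended, and $\Phi_{\mathcal T}\notin\mathcal L'_N$. ∎

**Corollary 7.2.** *Let $\mathcal L$ be $L5^{AC}$ or $L5^{AC^-}$.*

*(a) No function in $\mathscr F_{<\omega^{\omega^\omega}}$ of $N+|\varphi|$ bounds the size of a smallest countermodel for all $N$ and all non-theorems $\varphi$ of $\mathcal L_N$. The same holds for the size of a smallest derivation of a theorem.*

*(b) The sentence "for all $N$, every formula has a derivation in $\mathcal L_N$ or a finite countermodel" is true, but it is not provable in $I\Sigma_3$.*

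*Proof.* Derivations and finite countermodels can be checked in elementary time. Either bound in (a) would therefore give a decision procedure by exhaustive search, with a time bound in $\mathscr F_{<\omega^{\omega^\omega}}$. This contradicts Theorem 1.1(a) and (F4).

The sentence in (b) is true by Theorem 4.5. The provably total recursive functions of $I\Sigma_3$ belong to $\mathscr F_{<\omega^{\omega^\omega}}$ [7]. If $I\Sigma_3$ proved the sentence, the function returning the first derivation or finite countermodel would belong to this class. This gives the same contradiction. ∎
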